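# Minimizing Age of Incorrect Information over All Transmitters and Receivers for a Random-Walk Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Incorrect Information (AoII) is usually minimized over the transmitter alone, with the receiver fixed in advance. We minimize it over both, for a symmetric nearest-neighbor random walk observed through an erasure channel with power budget $\alpha$. When the number of states and the typical displacement between deliveries exceed an absolute constant, we determine the optimum up to absolute constants, for every limit on how often the receiver may change its estimate. On the integers, as $\alpha\to0$, the optimal distance-weighted AoII has order $\alpha^{-1}$ and the optimal classical AoII has order $\alpha^{-1/2}$. Holding the last update forces the orders $\alpha^{-3/2}$ and $\alpha^{-1}$. For the walk on the integers and an unrestricted receiver, we then show that the leading constant is the value of a Brownian stopping problem, up to a factor $1+2p$, where $2p\le2/3$ is the probability that the source moves. For the classical AoII and $p\le1/50$, we remove this factor and obtain the exact low-power limit. These constants assume that AoII resets whenever source and estimate agree, including just after the estimate changes.

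## I. Introduction

A remote monitor is harmed both by large errors and by errors that last. The Age of Information [1] measures only the staleness of the last packet. The Age of Incorrect Information (AoII) [2] measures the time since the estimate was last correct. Chen and Ephremides [3] weighted this time by the size of the error. For a birth–death source, an unreliable channel and a power budget, they showed that a mixture of two threshold policies is optimal when the receiver holds its last update. Their stated aim was to understand the fundamental nature of AoII. The basic question behind that aim is how small AoII can be made with a given power.

Later work treats general Markov sources and retransmission protocols [4], [5], or replaces holding by maximum a posteriori (MAP) estimation [6], [7]. In these works the estimation rule is prescribed, so they do not bound the performance of other receivers. For instantaneous distortion, prescribing the receiver often costs nothing: threshold transmission and the natural predictor are jointly optimal for symmetric sources [8], [9]. We are not aware of a matching converse over all receivers for the AoII of a random walk.

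For AoII the situation is different. A random walk at distance $L$ from a fixed estimate needs a time of order $L^2$ to return to it. An estimate that sweeps through the plausible states meets the walk in a time of order $L$. The receiver therefore faces a search problem, and the transmitter controls how hard that search is.

Several ideas that we use are known in other settings. The gain from relocating during a diffusive search is familiar in physics [10]. The square-root rule for visiting static items comes from broadcast scheduling [11], and the related Rényi entropy governs guessing [12]. The closest joint design result is that of Hajek, Mitzel and Yang [13] on paging and registration, and our lower bound in Proposition 1 adapts their rearrangement method. In paging, each search ends when a motionless target is found. Here the target moves, the search never ends, and the receiver is not told when it is correct.

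The main contributions are the following. 1) We determine the tradeoff among AoII, power and the rate of estimate changes up to absolute constants, whenever the uncertainty range exceeds an absolute constant. It follows that holding is worse than the optimum by an unbounded factor. 2) On the integers, we reduce the low-power problem to a parameter-free Brownian stopping problem, within a factor $1+2p$, and we bound its value explicitly. 3) For the classical AoII and $p\le1/50$, we prove that this reduction is exact.

Section II describes the system. Section III develops the results, Section IV evaluates the constants, and Section V concludes. The complete proofs are in the appendices.

## II. System Overview

### A. Communication Model

We use the source and channel of [3]. The source $X_t\in\{1,\dots,N\}$ stays in place with probability $1-2p$, where $0<p\le1/3$. Otherwise it moves to a uniformly chosen neighbor. We write $N=\infty$ for the same walk on $\mathbb Z$. The transition operator is denoted by $P$.

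In slot $t$, the transmitter observes $X_t$ and chooses $a_t\in\{0,1\}$. An attempt ($a_t=1$) succeeds with probability $p_s>0$, independently of everything else. A success, called a *delivery*, is received and acknowledged instantly. The receiver cannot distinguish a failed attempt from silence. The receiver then chooses its next estimate $\hat X_{t+1}$, and finally the source moves. Slot $0$ counts as a delivery.

A policy is any causal, possibly randomized, pair of transmitter and receiver. In particular, the receiver may draw conclusions from silence. Our lower bounds allow packets with arbitrary content, while our constructions send only $X_t$.

### B. Age of Incorrect Information

Let $d_t=|X_t-\hat X_t|$ and $k\in\{0,1\}$. AoII accumulates $d_t^k$ and resets whenever source and estimate agree. Thus $\Delta_0=0$ and

$$
\Delta_t=\mathbf 1\{\hat X_t\ne X_t\}\Big(\mathbf 1\{\hat X_t\ne X_{t-1}\}\,\Delta_{t-1}+d_t^k\Big). \tag{1}
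$$

The case $k=0$ is the classical AoII, and $k=1$ is the distance-weighted AoII. For $k=1$ and the receiver that holds its last update, (1) is the recursion of [3].

### C. System Dynamic

Call slot $t$ a *hit* if $\hat X_t\in\{X_{t-1},X_t\}$, and count slot $0$ as a hit. Let $A_t$ be the number of slots since the last hit, and let $\Delta'_t$ be the sum of $d_s^k$ over those slots. Then $\Delta'_t\le\Delta_t\le\Delta'_t+1$, so it suffices to prove our results for $\Delta'_t$.

Let $\mathcal F_s$ contain all random seeds of the policy and the history of the source and channel through slot $s$. The *silent schedule at $s$* is the sequence of estimates that the receiver would produce if nothing were delivered after slot $s$. It is $\mathcal F_s$-measurable. It agrees with the true estimates up to and including the slot of the next delivery.

### D. Problem Formulation

A *switch* is a change of the estimate that does not immediately follow a delivery. For $\alpha\in(0,1]$ and $\gamma\in[0,1]$, define

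$$
\Delta_k^*(\alpha,\gamma)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Delta_t .
$$

The infimum is over policies whose expected numbers of attempts and switches per slot have upper limits at most $\alpha$ and $\gamma$. The holding receiver is feasible for $\gamma=0$, and $\gamma=1$ allows every receiver. The delivery rate of a feasible policy is at most

$$\beta=\alpha p_s.$$

## III. Problem Optimization

### A. Scaling Law

**Theorem 1 (Scaling law).** *Let*

$$
L=\min\{N,\sqrt{p/\beta}\},\qquad \nu=\gamma+\sqrt{p\gamma}+p/L .
$$

*There are absolute constants $c,C,L_0>0$ such that, whenever $L\ge L_0$,*

$$
c\,\frac{L^{k+1}}{\nu}\le\Delta_k^*(\alpha,\gamma)\le C\,\frac{L^{k+1}}{\nu}.
$$

*The upper bound is attained by a transmitter that attempts independently with probability $\alpha$ in each slot.*

*Proof.* Under any policy, the source is usually spread over order $L$ states, and the receiver can search only order $\nu$ of them per slot. Random guesses achieve this speed. The complete proof is in Appendix A. ∎

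Taking $\gamma=0$ and $\gamma=1$ gives the following. For $\gamma=0$, the construction in Appendix A uses the holding receiver.

**Corollary 1 (Price of holding).** *Let $N=\infty$ and $\beta\le p/L_0^2$. With the holding receiver, the minimal AoII has order $p^{k/2}\beta^{-(k+2)/2}$. Over all receivers, it has order $(p/\beta)^{(k+1)/2}$. The ratio has order $(p\beta)^{-1/2}$.*

On $\mathbb Z$, the last delivered sample is also a MAP estimate when attempts are chosen without observing the source. Hence MAP estimation does not close this gap in pull-based systems.

### B. The Limit Problem

From now on, $N=\infty$ and $\gamma=1$. The displacement between deliveries has the scale

$$h=\sqrt{2p/\beta}.$$

A sweep takes order $h$ slots, during which the source moves only order $\sqrt h$. This suggests first solving the problem for a static target.

A *patrol* $w$ is a finite cyclic list of bounded intervals. A point $w(s)$ traverses each interval from left to right at unit speed, jumps to the next one, and repeats periodically. If $u$ is the last time at or before $s$ with $w(u)=x$, put

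$$D_w(s,x)=\int_u^s|x-w(s')|^k\,ds'.$$

Let $c_w(x)$ be the average of $D_w(s,x)$ over a period, with $c_w(x)=\infty$ if $x$ is never visited. For bounded, compactly supported $\rho\ge0$, define

$$\Phi_k(\rho)=\inf_w\int\rho(x)c_w(x)\,dx .$$

We write $\rho^*$ for the symmetric decreasing rearrangement of $\rho$.

**Lemma 1 (Static target).** *We have*

$$
2\int|x|^{k+1}\rho^*(x)\,dx\le\Phi_k(\rho)\le\frac12\iint|x-z|^k\sqrt{\rho(x)\rho(z)}\,dx\,dz .
$$

*For $k=0$, the second inequality is an equality.*

*Proof.* The upper bound visits $x$ at a rate proportional to $\sqrt{\rho(x)}$. The lower bound orders the points by their last visits. The complete proof is in Appendix B. ∎

Let $B$ be a standard Brownian motion. Call a possibly randomized stopping time $\tau$ *admissible* if $\tau$ and $\sup_{t\le\tau}|B_t|$ are bounded. Let $\rho_t^\tau$ be the density of $\Pr(B_t\in dx,\ \tau>t)$, and define

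$$
\kappa_k=\inf\left\{\int_0^\infty\Phi_k(\rho^\tau_t)\,dt:\ \tau\text{ admissible},\ \mathbb E\tau=1\right\}. \tag{2}
$$

By Lemma 1, the running cost for $\kappa_0$ is $\frac12(\int\sqrt{\rho_t^\tau})^2$. For a probability density, this is half the exponential of its Rényi entropy of order $1/2$. Dilating space by $\lambda$ multiplies $\Phi_k$ by $\lambda^{k+1}$. Brownian scaling therefore gives, for every admissible $\tau$,

$$
\int_0^\infty\Phi_k(\rho_t^\tau)\,dt\ge\kappa_k(\mathbb E\tau)^{(k+3)/2}. \tag{3}
$$

**Proposition 1 (The constants).** *We have $2/3\le\kappa_0\le8/9$ and $1/3\le\kappa_1\le22/45$.*

*Proof.* The upper bounds use the exit time from $(-1,1)$. The lower bounds use rearrangement. The complete proof is in Appendix B. ∎

### C. Structural Results

We must next decide whether the receiver can profit from the motion of the source. An isolated guess is compared with two successive source positions, so it covers $1+2p$ starting states on average. A sweep covers one new state per slot. The next lemma will show that, for the classical AoII and small $p$, diffusion cancels this apparent gain.

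For a function on $\mathbb Z$, let $K_y$ be the following operation: set the value at $y$ to $1$, apply $P$, and set the value at $y$ to $1$ again.

**Lemma 2 (Energy inequality).** *Let $p\le1/50$ and $\delta\le1/4$. Let $q:\mathbb Z\to[0,\delta]$ have finite support, and let $y_1,\dots,y_n$ be arbitrary integers. Put $b_0\equiv1$, $f_t=(b_{t-1}-q)_+$ and $b_t=K_{y_t}f_t$. Then, with an absolute constant $C$,*

$$
\sum_{t=0}^{n-1}\sum_x\big(2q(x)b_t(x)-q(x)^2\big)\le n(1+C\delta)+C+\sum_x\big(1-b_n(x)^2\big).
$$

*Proof.* A guess can raise the energy $\sum_x(b(x)^2-1)$ by more than one. We charge each excess to a loss in the same slot or an adjacent one. The complete proof is in Appendix C. ∎

For deterministic estimates $y_1,\dots,y_n$ and the walk started at $x$, let $J_y(x)=\frac1n\sum_{t=1}^n\mathbb E_x\Delta'_t$. Put $\Gamma=1$ if $k=0$ and $p\le1/50$, and $\Gamma=1+2p$ otherwise.

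**Proposition 2 (Moving target).** *Fix $p$, and let $\rho\ge0$ be bounded and supported in $[-R,R]$. Then*

$$
\liminf_{M\to\infty}\ \liminf_{h\to\infty}\ \inf_y\ h^{-(k+1)}\int\rho(x)J_y(\lfloor hx\rfloor)\,dx\ \ge\ \frac{\Phi_k(\rho)}{\Gamma},
$$

*where $y$ ranges over integer sequences of length $n=\lfloor Mh\rfloor$ with $|y_t|\le(R+1)h$.*

*Proof.* Conditioning on the increments of the source produces a search for a static target and gives the factor $1+2p$. Lemma 2 removes the factor in the stated case. The complete proof is in Appendix D. ∎

### D. Optimal Policy

**Theorem 2 (Low-power limit).** *Let $N=\infty$, and fix $p\in(0,1/3]$ and $p_s\in(0,1]$. For $k\in\{0,1\}$,*

$$
\frac{\kappa_k}{1+2p}\le\liminf_{\alpha\to0}\frac{\Delta_k^*(\alpha,1)}{h^{k+1}}\le\limsup_{\alpha\to0}\frac{\Delta_k^*(\alpha,1)}{h^{k+1}}\le\kappa_k .
$$

*If $p\le1/50$, the classical AoII satisfies*

$$
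\Delta_0^*(\alpha,1)=(\kappa_0+o(1))\sqrt{\frac{2p}{\alpha p_s}}\qquad\text{as }\alpha\to0 .
$$

*Proof.* The transmitter imitates a nearly optimal stopping time in (2), and then transmits until it succeeds. The receiver follows a nearly optimal patrol for the law of the source given silence. For the converse, we cut an arbitrary policy into bounded cycles and apply Proposition 2 within each cycle. The complete proof is in Appendix E. ∎

**Remark 1.** One may prefer not to count an agreement $\hat X_t=X_{t-1}$ unless a delivery caused it. This can only increase AoII, so all our lower bounds remain valid. The upper bound of Theorem 1 also remains valid, because its proof uses no such agreement. The upper constant in Theorem 2 does use (1).

## IV. Numerical Results

We evaluate the limit problem in closed form, without simulation. Suppose the transmitter is triggered when the source has moved a distance $h$ from the last delivered value. The rescaled displacement then has the time-averaged density $(1-|x|)_+$.

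**Table I.** Coefficients of $h^{k+1}$ in the limit problem

| | $k=0$ | $k=1$ |
|---|---|---|
| Distance trigger, repeated sweep of $[-1,1]$ | $1$ | $7/12$ |
| Distance trigger, square-root patrol | $8/9$ | $22/45$ |
| Lower bound on $\kappa_k$ | $2/3$ | $1/3$ |

In the first row, $c_w\equiv1$ for $k=0$, and $c_w(x)+c_w(-x)=1+x^2$ for $k=1$. The other rows are computed in Appendix B. A plain sweep is thus within a factor $7/4$ of $\kappa_1$.

As an example, take $p=0.1$ and $p_s=0.8$ on $\mathbb Z$. For all sufficiently small $\alpha$, the optimal distance-weighted AoII lies between $0.069/\alpha$ and $0.123/\alpha$. With the holding receiver, it has order $\alpha^{-3/2}$.

## V. Conclusion

For a random walk with a large uncertainty range, optimizing the transmitter changes AoII by a bounded factor, whereas optimizing the receiver changes its order. AoII rewards a receiver that searches. In applications where searching is undesirable, the estimate changes should be constrained, and Theorem 1 gives the cost of such a constraint.

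On the integers, we obtained the exact low-power limit of the classical AoII for $p\le1/50$. For larger $p$, and for the distance-weighted AoII, a factor $1+2p$ remains between our bounds. We have not evaluated $\kappa_0$ or $\kappa_1$ in closed form.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, 2020.

[3] Y. Chen and A. Ephremides, "Minimizing age of incorrect information for unreliable channel with power constraint," arXiv:2101.08908, 2021.

[4] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369, 2026.

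[5] I. Cosandal, S. Ulukus, and N. Akar, "Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies," arXiv:2606.32010, 2026.

[6] I. Cosandal, S. Ulukus, and N. Akar, "Minimizing age of incorrect information in pull-based remote estimation of a Markov source," arXiv:2610.22265, 2026.

[7] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248, 2026.

[8] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[9] J. Chakravorty and A. Mahajan, "Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] O. Bénichou, C. Loverdo, M. Moreau, and R. Voituriez, "Intermittent search strategies," *Rev. Mod. Phys.*, vol. 83, 2011.

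[11] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, vol. 5, 1985.

[12] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[13] B. Hajek, K. Mitzel, and S. Yang, "Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[14] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.

## Appendix A: Proof of Theorem 1

In this appendix, $c$ and $C$ are positive absolute constants.

Since $p\le1/3$, the $j$-step law of the walk on $\mathbb Z$ is symmetric and unimodal. By Fourier inversion, its maximum is at most $C/\sqrt{pj}$. The finite chain is obtained by folding this walk at $1$ and $N$. Each state is the image of at most two arithmetic progressions with difference $2(N-1)$. Unimodality then gives

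$$
P^j(x,z)\le C/\sqrt{pj}+C/N. \tag{4}
$$

**Lower bound.** Let $m=\lceil L^2/(100p)\rceil$ and $n=\lfloor\eta L/\nu\rfloor$, where $\eta\le1/100$ is a constant chosen below. We have $p/L\le\nu\le3$. For large $L_0$, it follows that $\eta L/(2\nu)\le n\le m$ and $2m\beta\le1/25$.

Fix $t\ge2m$, and let $y$ be the silent schedule at $s=t-2m$. Call the slots $t-n+1,\dots,t$ the window. Consider two bad events:

- A delivery occurs in $(s,t)$.
- More than $10\gamma n$ switches occur in the window.

Averaged over $t$, their probabilities have upper limits at most $1/25$ and $1/10$. Outside these events, $\hat X=y$ in the window, and $y$ consists there of at most $Q=1+10\gamma n$ constant pieces.

Now condition only on $\mathcal F_s$, and suppose that $y$ has at most $Q$ pieces in the window, with lengths $n_i$. By (4), every atom of $X_u$ is at most $C/L$ for $u\ge t-n$. A hit in piece $i$ requires the source to start that piece within distance $M_i$ of the estimate, where $M_i$ is the maximal displacement of the unfolded walk during the piece. The variable $M_i$ is independent of the starting position, and $\mathbb EM_i\le C\sqrt{pn_i}$. So the probability that $y$ has a hit in the window is at most

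$$
\frac CL\sum_i(1+\sqrt{pn_i})\le\frac CL\big(Q+\sqrt{pnQ}\big)\le C\big(L^{-1}+\sqrt\eta\big).
$$

The last step uses $\gamma n\le\eta L$, $\sqrt{p\gamma}\,n\le\eta L$ and $pn\le\eta L^2$. By (4) and Markov's inequality, the probability that $|X_u-y_u|\le\eta L$ in more than half of the window is at most $C(\eta+L^{-1})$.

Choose $\eta$ small and then $L_0$ large. With time-averaged probability at least $1/2$, none of these four events occurs. In that case $\Delta'_t\ge\frac n2(\eta L)^k$, which proves the lower bound.

**Upper bound.** Attempt independently with probability $\alpha$. Let $S$ be the last delivery before $t$, and put $M_t=\max_{S\le u\le t}|X_u-X_S|$. The variable $t-S$ is independent of the source and is dominated by a geometric variable with mean $1/\beta$. The inequalities of Doob and Rosenthal, together with $M_t\le N$, give $\mathbb EM_t^{32}\le CL^{32}$.

We will construct a receiver for which, uniformly in $t$,

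$$
\mathbb Ed_t^2\le CL^2,\qquad \Pr(A_t>\lambda L/\nu)\le C\lambda^{-4}\quad(\lambda\ge1). \tag{5}
$$

The Cauchy–Schwarz inequality then gives

$$
\mathbb E\Delta'_t\le\sum_{j=0}^{t-1}\Pr(A_t>j)^{1/2}\big(\mathbb Ed_{t-j}^{2k}\big)^{1/2}\le CL^{k+1}/\nu .
$$

*Case 1: $\gamma<p/L^2$.* Here $\nu\le3p/L$, and we use the holding receiver. If $L=\sqrt{p/\beta}$, then $\Pr(A_t>j)\le(1-\beta)^j$. If $L=N$, all expected hitting times are at most $N^2/p$. In both cases, $\Pr(A_t>j)\le Ce^{-cjp/L^2}$. Since $d_t\le M_t$, (5) follows.

*Case 2: $\gamma\ge p/L^2$.* Divide the time after each delivery into pieces of $n=\lceil1/\gamma\rceil$ slots. Hold $X_S$ in the first piece. In each later piece, hold the state nearest to $X_S+Z$, where $Z$ is drawn afresh with

$$\Pr(Z=z)\propto(1+|z|/L)^{-4}.$$

The switching rate is at most $\gamma$, and $d_t\le M_t+|Z|$ gives the first part of (5).

Put $r=\max\{1,\sqrt{pn}\}\le\sqrt2L$. Given the past, the source occupies at least $cr$ states during a piece with probability at least $c$. This is trivial if $p(n-1)<1$. Otherwise, apply the Paley–Zygmund inequality to the unfolded displacement, and note that folding maps an interval of $j$ states onto at least $\min\{j/2,N\}$ states.

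Suppose a piece starts within $uL$ of $X_S$, where $u\ge1$. We may take the $cr$ occupied states within $(u+3)L$ of $X_S$. Hence the piece has a hit with conditional probability at least $cr/(Lu^4)$.

If $A_t\ge(i+2)n$, then the last $i$ complete pieces are random pieces without a hit. Conditioning on the delivery times, we obtain

$$
\Pr(A_t\ge(i+2)n)\le Cu^{-32}+\exp\big(-cir/(Lu^4)\big).
$$

In this case $nL/r\le CL/\nu$. For large $\lambda$, take $i$ proportional to $\lambda L/r$ and $u=\lambda^{1/8}$. This proves (5). ∎

## Appendix B: Proofs of Lemma 1 and Proposition 1

**Lemma 1, upper bound.** Let $q$ be a positive step probability density, with rational data, on an interval containing the support of $\rho$. Cut this interval into pieces $I_i$ of small rational length $\varepsilon$, on which $q$ takes the values $q_i$. In each round, advance a pointer cyclically through each $I_i$ by the distance $\varepsilon q_i|I_i|$.

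This defines a patrol whose rounds last $\varepsilon$. Almost every $x$ in the interval is revisited at time intervals $1/q(x)+O(\varepsilon)$. Each round adds $\varepsilon(\int|x-z|^kq(z)\,dz+O(\varepsilon))$ to $D_w$. Therefore

$$
c_w(x)=\frac{1}{2q(x)}\int|x-z|^kq(z)\,dz+O(\varepsilon).
$$

Let $\varepsilon\to0$. Then let $q$ approximate a multiple of $\sqrt\rho+\delta$, and finally let $\delta\to0$. Dominated convergence gives the bound.

**Lemma 1, equality for $k=0$.** Suppose $w$ has period $T$ and visits $x$ exactly $j(x)$ times per period. Then $c_w(x)\ge T/(2j(x))$ and $\int j=T$. The Cauchy–Schwarz inequality gives $\int\rho c_w\ge\frac12(\int\sqrt\rho)^2$.

**Lemma 1, lower bound.** Fix a time $s$ and a set $E$ of visited points. If $z$ was visited more recently than $x$, that visit contributes $|x-z|^k\,dz$ to $D_w(s,x)$. Each pair contributes in one of its two orders, so

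$$
\int_ED_w(s,x)\,dx\ge\frac12\iint_{E\times E}|x-z|^k\,dx\,dz\ge\int_{-|E|/2}^{|E|/2}2|x|^{k+1}dx .
$$

The second inequality uses $|x-z|\ge|E\cap[x,z]|$ for $x<z$. Average over $s$, take $E=\{\rho>\lambda\}$, and integrate over $\lambda$. ∎

**Proposition 1, upper bounds.** The exit time from $(-1,1)$ has mean $1$ and occupation density $\bar\rho(x)=(1-|x|)_+$. Truncate it at a large time and use one patrol at all times. Then (3) gives $\kappa_k\le\Phi_k(\bar\rho)$. Since $\int\sqrt{\bar\rho}=4/3$, Lemma 1 gives $\kappa_0\le8/9$. With $U(x)=\int_{-1}^x\sqrt{\bar\rho}$, it also gives

$$
\kappa_1\le\int_{-1}^1U\left(\tfrac43-U\right)dx=2\int_0^1\left(\tfrac89s^{3/2}-\tfrac49s^3\right)ds=\frac{22}{45}.
$$

**Proposition 1, lower bounds.** Let $\psi$ be even, zero outside $[-1,1]$, and satisfy $\psi'(x)=\frac2{k+2}(x^{k+2}-x)$ on $[0,1]$. It is nonnegative and symmetric decreasing, and its derivative is Lipschitz. Moreover,

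$$
\tfrac12\psi''\le\chi:=\min\{|x|^{k+1},1\}-\tfrac1{k+2},\qquad \psi(0)=\tfrac1{k+2}-\tfrac2{(k+2)(k+3)} .
$$

Let $\tau$ be admissible with mean $1$. Write $\rho_t=\rho_t^\tau$ and $V(t)=\int\psi\rho_t^*$. If $g_\varepsilon$ is the $N(0,\varepsilon)$ density, then $\rho_{t+\varepsilon}\le g_\varepsilon*\rho_t$.

The Riesz inequality [14, Thm. 3.7] states that $\int f_1(f_2*f_3)\le\int f_1^*(f_2^**f_3^*)$ for nonnegative functions vanishing at infinity. It yields

$$
V(t+\varepsilon)\le\int(g_\varepsilon*\psi)\rho_t^*\le V(t)+\varepsilon\int(\chi+o(1))\rho_t^*,
$$

where $o(1)$ is uniform as $\varepsilon\to0$. Integrate over $t>0$, and use $V\le\psi(0)$ and $\iint\rho_t^*=1$. This gives $\iint\chi\rho_t^*\ge-\psi(0)$, and hence

$$\iint|x|^{k+1}\rho_t^*\,dx\,dt\ge\frac2{(k+2)(k+3)}.$$

Lemma 1 now gives $\kappa_k\ge4/((k+2)(k+3))$. ∎

## Appendix C: Proof of Lemma 2

All functions $b_t$ and $f_t$ take values in $[0,1]$ and equal $1$ outside a finite set. Put $\mathcal E(b)=\sum_x(b(x)^2-1)$ and $I_t=\mathcal E(b_t)-\mathcal E(f_t)$. Since $b^2-(b-q)_+^2\ge2qb-q^2$, telescoping reduces the lemma to

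$$
\sum_{t=1}^nI_t\le n(1+C\delta)+C. \tag{6}
$$

**One slot.** Write $y=y_t$ and $u_t=f_t(y)$. Let $\mathcal L$ be the graph Laplacian of $\mathbb Z\setminus\{y\}$. Off $y$, we have $b_t=(I-p\mathcal L)f_t$, except that each neighbor $z$ of $y$ receives the extra amount $p(1-f_t(z))$. Since $0\le\mathcal L\le4$, we have $(I-p\mathcal L)^2\le I-2p(1-2p)\mathcal L$. The operator $I-p\mathcal L$ also preserves constants and sums. Consequently,

$$
I_t\le1-u_t^2+\sum_{e\ni y}G_t(e)-\sum_{e\not\ni y}H_t(e). \tag{7}
$$

Here the loss on an edge $e=\{x,x+1\}$ is

$$H_t(e)=2p(1-2p)\big(f_t(x)-f_t(x+1)\big)^2.$$

For an edge $e=\{y,z\}$, put $v=f_t(z)$ and $g=1-v$. The gain on this edge is $G_t(e)=b_t(z)^2-(b_t(z)-pg)^2$. Since $b_t(z)\le1-(1-2p)g$,

$$
G_t(e)\le\min\{b_t(z)^2,\ 2pg\,b_t(z)\},\qquad G_t(e)\le2p(gv+2pg^2)\le\frac{p}{2(1-2p)}. \tag{8}
$$

**Charging the gains.** We pay for each gain with $3\le t<n$ from the negative terms of (7). The remaining gains total $O(1)$. Since $|f_{t+1}-b_t|\le\delta$, each comparison below holds up to an additive $O(\delta)$, which we omit. Apply the first case that fits the edge $e=\{y,z\}$.

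*Case 1: $y_{t-1}=z$.* Then $g=0$, so there is no gain.

*Case 2: $y_{t+1}\in e$.* Charge the gain to $u_{t+1}^2$. If $y_{t+1}=z$, one edge is charged and $u_{t+1}=b_t(z)$. If $y_{t+1}=y$, at most two edges are charged and $u_{t+1}=1$. By (8), the total charge is in either case at most $\min\{u_{t+1}^2,2pu_{t+1}\}$.

*Case 3: $u_t\ge1/6$.* Charge the gain to $u_t^2$. The two edges require at most $p/(1-2p)\le1/48$. The amount left after Case 2 is at least

$$u_t^2-2pu_t\ge\tfrac1{36}-\tfrac1{150}>\tfrac1{48}.$$

*Case 4: all other gains.* Now $u_t<1/6$, so neither $y_{t-1}$ nor $y_{t-2}$ equals $y$. Thus $e$ contains neither $y_{t-1}$ nor $y_{t+1}$, and both $H_{t-1}(e)$ and $H_{t+1}(e)$ occur in (7). The diffusion step in slot $t-1$ gives

$$v-u_t\le(1-3p)\big(f_{t-1}(z)-f_{t-1}(y)\big)+p.$$

In slot $t+1$, the difference across $e$ is $1-b_t(z)\ge(1-2p)g$. Since $u_t+p<1/5$,

$$
H_{t-1}(e)\ge2p\,(0.96)\left(v-\tfrac15\right)_+^2,\qquad H_{t+1}(e)\ge2p\,(0.96)^3g^2 .
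$$

If $y_{t-2}=z$, then $g\le2p\le0.04$. Therefore $G_t(e)\le2p(0.04)\le\frac1{10}H_{t-1}(e)$, and we charge this amount.

Otherwise, we use the inequality

$$gv\le\tfrac56\left(v-\tfrac15\right)_+^2+\tfrac34g^2 .$$

It is immediate for $v\le1/5$. For $v>1/5$, the difference of the two sides is $\frac{31}{12}v^2-\frac{17}6v+\frac{47}{60}$, whose discriminant is $-1/15$. We have $5/6<0.9(0.96)$ and $0.75+0.04<0.9(0.96)^3$. So (8) gives

$$G_t(e)\le\tfrac9{10}\big(H_{t-1}(e)+H_{t+1}(e)\big),$$

and we charge these two amounts.

A loss $H_t(e)$ can be charged only from slots $t-1$ and $t+1$. If both charge it, then $y_{t-1}\in e$, so the later charge uses the fraction $1/10$. No loss is therefore overdrawn. Summing (7) proves (6). ∎

## Appendix D: Proof of Proposition 2

Here $C$ may depend on $R$ and $\rho$, but not on $M$. Terms $o(\cdot)$ refer to $h\to\infty$ with $M$ fixed, and are uniform in $y$.

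**Step 1: a static bound.** Let $z_1,\dots,z_{n'}$ be integers with $|z_i|\le(R+2)h$ and $n\le n'\le2n$. Let $D_j(x)$ be the sum of $|x-z_i|^k$ over those $i\le j$ that follow the last occurrence of $x$ among $z_1,\dots,z_j$. If there is no occurrence, sum over all $i\le j$. Let $\bar D$ be the average of $D_j$ over $j$. We claim that

$$
h^{-(k+1)}\int\rho(x)\bar D(\lfloor hx\rfloor)\,dx\ge\Phi_k(\rho)-\epsilon_M-o(1), \tag{9}
$$

where $\epsilon_M\to0$ does not depend on the list.

Put $m=\lfloor M^{1/3}\rfloor$. Form a patrol $w$ by replacing each $z_i$ with the cell $[z_i/h,(z_i+1)/h)$. After every $m$ cells, insert the next cell from a cyclic enumeration of the cells that meet $[-R,R]$. For large $M$, the time $\ell(s,x)$ since the last visit to $x\in[-R,R]$ is then at most $Cm$.

The first $Cm$ time units of a period contribute at most $Cm^2/M$ to $c_w(x)$. At any later time $s$, the last visit to $x$ lies in the current period. If $j$ is the last completed entry of the list, then

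$$
D_w(s,x)\le h^{-(k+1)}D_j(\lfloor hx\rfloor)+C\ell(s,x)/m+o(1).
$$

Split the time counted by $\ell(s,x)$ according to whether the patrol is within $m^{-1/2}$ of $x$. Since $\rho$ is bounded and $\ell\le Cm$,

$$
\int\rho\,\ell(s,\cdot)\le m^{1/2}\int\rho D_w(s,\cdot)+Cm^{1/2}.
$$

Finally, $D_j$ grows by at most $Ch^k$ per entry. Counting every $m$th entry twice therefore raises its average by at most $o(h^{k+1})$. Averaging over $s$ gives

$$
(1-Cm^{-1/2})\int\rho c_w\le h^{-(k+1)}\int\rho(x)\bar D(\lfloor hx\rfloor)\,dx+Cm^{-1/2}+\frac{Cm^2}M+o(1).
$$

This proves (9).

**Step 2: the factor $1+2p$.** Write $X_t=x+W_t$ and $\iota_t=\mathbf 1\{W_t\ne W_{t-1}\}$. Slot $t$ is a hit exactly when $x\in\{y_t-W_{t-1},\,y_t-W_t\}$. List these $1+\iota_t$ points for $t=1,\dots,n$. The resulting random list does not depend on $x$.

By Hoeffding's inequality and a union bound, there is an event $\Omega$ of probability $1-o(1)$ on which $\max_t|W_t|\le h^{2/3}$, the list has length $n'=(1+2p+o(1))n$, and

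$$
\Big|\sum_{i=u}^{u'}(\iota_i-2p)|x-y_i|^k\Big|\le h^{k+2/3}
$$

for all $u\le u'\le n$ and all integers $|x|\le Rh+1$. On $\Omega$, each entry $j$ that comes from slot $t$ therefore satisfies

$$D_j(x)\le(1+2p)\Delta'_{t-1}+o(h^{k+1}).$$

The number $1+\iota_t$ of such entries has mean $1+2p$ and is independent of $\Delta'_{t-1}$. Dividing by $n'$, we obtain

$$\mathbb E[\bar D(x);\Omega]\le(1+2p)J_y(x)+o(h^{k+1}).$$

Together with (9), this proves the proposition with $\Gamma=1+2p$.

**Step 3: the case $k=0$ and $p\le1/50$.** Let $\varphi$ be a continuous probability density supported in $[-R-1,R+1]$, and put $q(x)=\varphi(x/h)/h$. Then $\sum q\to1$ and $\max q=O(1/h)$.

Let $\Theta_t$ be the sum of $q(X_{s-1})$ over the slots $s\le t$ after the last hit. Define

$$\theta_t(x)=\sum_{x_0}\mathbb E_{x_0}[\Theta_t;\,X_t=x].$$

Since $P$ is symmetric, $1-\theta_t=K_{y_t}(1-\theta_{t-1}-q)$. The operation $K_y$ is monotone, so the functions of Lemma 2 satisfy $b_t\ge1-\theta_t$.

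It follows that $1-b_n^2\le2\min\{1,\theta_n\}$. By Hoeffding's inequality, the sum of $\theta_n(x)$ over $|x|>(R+2)h$ is $o(1)$. Thus $\sum_x(1-b_n(x)^2)\le Ch$ for large $h$, with $C$ depending only on $R$. Lemma 2 now gives

$$
\frac1n\sum_{t=0}^{n-1}\sum_xq(x)\theta_t(x)\ge\sum_xq(x)-\frac1n\sum_{t=0}^{n-1}\sum_xq(x)b_t(x)\ge\frac12-\frac CM-o(1).
$$

With probability $1-o(1)$, the walk moves at most $h^{2/3}$ in $n$ slots. Only $O(h)$ starting points can reach the support of $q$. Uniform continuity of $\varphi$ therefore gives, uniformly in $t\le n$,

$$
\sum_xq(x)\theta_t(x)=\sum_{x_0}\mathbb E_{x_0}[q(X_t)\Theta_t]=\sum_{x_0}q(x_0)^2\,\mathbb E_{x_0}A_t+o(1).
$$

Hence

$$h^{-1}\int\varphi(x)^2J_y(\lfloor hx\rfloor)\,dx\ge\tfrac12-C/M-o(1).$$

We may assume $\int\rho>0$. Since $J_y/h\le M$, we may let $\varphi\to\sqrt\rho/\int\sqrt\rho$ in $L^2$ with $M$ fixed. Letting $M\to\infty$ then gives the lower bound $\frac12(\int\sqrt\rho)^2=\Phi_0(\rho)$. ∎

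## Appendix E: Proof of Theorem 2

Throughout, $X^h_t=(X_{\lfloor t/\beta\rfloor}-X_0)/h$. By Donsker's theorem, $X^h$ converges weakly to $B$.

### Upper bound

**Choice of the limiting policy.** Fix $\varepsilon>0$. By scaling, there is an admissible $\tau$ with $\mathbb E\tau>1$ and $\int\Phi_k(\rho^\tau_t)\,dt<\kappa_k+\varepsilon$. Say $\tau\le K$ and $|B|\le R$ up to time $\tau$.

We may restrict attention to patrols whose lists contain $[-R-2,R+2]$. Indeed, repeating a list many times and appending this interval changes its cost arbitrarily little. Such patrols define continuous linear functionals on the separable space $L^1[-R,R]$, so a countable subfamily has the same pointwise infimum.

By dominated convergence, finitely many of these patrols suffice up to an arbitrarily small error in the time integral. Approximating the minimizing index by a step function gives a piecewise constant choice $w_t$ with

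$$
\mathbb E\int_0^\tau c_{w_t}(B_t)\,dt<\kappa_k+2\varepsilon. \tag{10}
$$

**The transmitter.** There are randomized stopping times $\tau_h\ge1$ of the walk such that $(X^h,\beta\tau_h)\Rightarrow(B,\tau)$. To construct them, round $\tau$ up to a grid of mesh $\delta$. Given the grid increments of $B$, the probability of stopping by the $j$th grid time depends only on the first $j$ increments. The rounded time can therefore be generated causally from these increments and an independent uniform variable.

Apply the same rule to the block increments of $X^h$, after making them exactly Gaussian by a randomized quantile transform. By the central limit theorem, the transform changes each increment by $o(1)$ in probability. Letting $\delta\to0$ slowly gives the joint convergence, with $\beta\tau_h\le K+1$. We also stop if $|X^h|$ reaches $R+1$, which changes $\tau_h$ with probability $o(1)$.

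After each delivery, the transmitter waits until $\tau_h$ and then attempts in every slot until it succeeds. The cycles are i.i.d. Each uses $1/p_s$ attempts on average, and its mean length exceeds $1/\beta$ for small $\alpha$. The power constraint therefore holds.

**The receiver.** In the first slot of a cycle, the receiver outputs the delivered value. In each later slot $j$, it runs the patrol $w_{\beta j}$, centered at that value. An interval $I$ is traversed by outputting the integers of $hI$ in increasing order, one per slot. The last patrol continues until the cycle ends.

During a traversal, source and estimate move alternately, each by at most one. They cannot cross without a hit. Before $\tau_h$, every traversal of $[-R-2,R+2]$ thus contains a hit. It follows that $\Delta'_j=O(h^{k+1})$ deterministically for $j\le\tau_h$.

By Skorokhod's representation theorem, we may assume that $(X^h,\beta\tau_h)$ converges almost surely. For almost every $t<\tau$, the patrol does not change at $t$, and $B_t$ is not an endpoint of one of its intervals. Since $\beta h\to0$, the source stays within $o(h)$ of $hB_t$ during the $O(h)$ slots around $t/\beta$. So the average of $h^{-(k+1)}\Delta'_j$ over the patrol period containing $t/\beta$ tends to $c_{w_t}(B_t)$. Bounded convergence gives

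$$
\beta h^{-(k+1)}\,\mathbb E\sum_{j\le\tau_h}\Delta'_j\longrightarrow\mathbb E\int_0^\tau c_{w_t}(B_t)\,dt .
$$

The retransmissions last a geometric number of slots with a fixed parameter. They add $O(h^{k+1})$ to the expected cost of a cycle, which is negligible. The renewal–reward theorem and (10) prove the upper bound.

### Lower bound

**One cycle.** Fix $K,R\ge1$, and put $r=(k+3)/2$. Start the walk at $0$ and use deterministic estimates. Let $\tau_h\le K/\beta$ be a randomized stopping time that occurs no later than the exit from $(-Rh,Rh)$. We claim that, uniformly in these choices,

$$
\beta h^{-(k+1)}\,\mathbb E\sum_{j\le\tau_h}\Delta'_j\ge\frac{\kappa_k}{\Gamma}(\beta\,\mathbb E\tau_h)^r-o(1). \tag{11}
$$

It suffices to prove this along a subsequence of any given sequence. By tightness, we may assume that $(X^h,\beta\tau_h)\Rightarrow(B,\tau)$. The independence of future increments from the past path and past stopping decisions passes to the limit. This holds first at continuity points of the law of $\tau$, and then at all times by right continuity. Hence $\tau$ is admissible.

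Clip the estimates to $[-\lceil Rh\rceil,\lceil Rh\rceil]$. Divide time into windows of $n=\lfloor Mh\rfloor$ slots, and restart $\Delta'$ from zero in each window. Neither operation increases the cost. Completing the last window beyond $\tau_h$ adds $O(h^{k+2})$, which is negligible in (11) because $\beta h\to0$.

Let $s(t)$ be the start of the window containing $t/\beta$, and let $y(t)$ be the sequence of estimates in that window. Define

$$\rho_t^h(x)=h\Pr\big(X_{s(t)}=\lfloor hx\rfloor,\ \tau_h>s(t)\big).$$

By the Markov property, the left side of (11) is at least

$$
\int_0^\infty h^{-(k+1)}\int\rho^h_t(x)J_{y(t)}(\lfloor hx\rfloor)\,dx\,dt-o(1). \tag{12}
$$

We next show that $\rho_t^h\to\rho_t^\tau$ in $L^1$ at every continuity point $t>0$ of the law of $\tau$. Choose another continuity point $t-\varepsilon>0$, and replace the survival events by $\{\beta\tau_h>t-\varepsilon\}$ and $\{\tau>t-\varepsilon\}$. The modified densities converge pointwise, by weak convergence at time $t-\varepsilon$ and the local central limit theorem for the remaining increments. Their masses also converge, so Scheffé's lemma gives convergence in $L^1$. The replacement changes each density by $\Pr(t-\varepsilon<\tau\le t)+o(1)$ in $L^1$. Letting $\varepsilon\to0$ proves the assertion.

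For fixed $M$, the function $h^{-(k+1)}J_{y(t)}$ is uniformly bounded on the relevant range. We may therefore replace $\rho_t^h$ by $\rho_t^\tau$ in (12). Apply Fatou's lemma as $h\to\infty$, and again as $M\to\infty$. Proposition 2 bounds the result below by $\Gamma^{-1}\int\Phi_k(\rho_t^\tau)\,dt$. Now (3) proves (11).

**An arbitrary policy.** Cut the slots $1,\dots,T$ into cycles. A cycle ends at the first of the following events:

- A delivery occurs.
- Its length reaches $\lfloor K/\beta\rfloor$.
- The source has moved at least $Rh$ from its position at the start of the cycle.
- Time $T$ is reached.

The expected squared displacements of the cycles sum to $2pT$. So the third event ends at most $2pT/(Rh)^2=\beta T/R^2$ cycles on average. The expected number of cycles is therefore at most

$$\beta T\,(1+2/K+1/R^2)+o(T).$$

Restart $\Delta'$ from zero in each cycle, which can only lower the cost. Given the history at the start of a cycle, the estimates follow the deterministic silent schedule, and the cycle length is a randomized stopping time. Thus (11) applies conditionally to every cycle.

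Use $u^r\ge ru-(r-1)$ in (11), sum over the cycles, and divide by $\beta T$. Letting $T\to\infty$ gives

$$
\frac{\Delta_k^*(\alpha,1)}{h^{k+1}}\ge\frac{\kappa_k}{\Gamma}\left(1-(r-1)\Big(\frac2K+\frac1{R^2}\Big)\right)-o(1).
$$

Let $\alpha\to0$, and then let $K,R\to\infty$. The lower limit is at least $\kappa_k/\Gamma$, which completes the proof of both statements. ∎
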